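# How Many Labels Does Consistent Spectral Ranking Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pairwise comparisons per example a convex surrogate loss must aggregate to be Fisher consistent for ranking $k$ items by $C^r\mathbf 1$, where $C$ is the normalized comparison matrix. The answer is exactly $k-1$ for $r=1$, exactly $k$ for $r=2$, and $\Theta(kr)$ for all $r$ when $k\ge6$. The lower bounds hold for every aggregation rule and every nonnegative convex loss, and they answer a question of Cheng and Duchi. The growth does not survive the limit $r\to\infty$: ranking by the Perron vector needs only $k-1$ or $k$ comparisons. Finally, if the model may output auxiliary numbers that the ranking ignores, the label count stays bounded in $r$ if and only if there are at least $k-2$ of them.

## 1 Introduction

Suppose that each query in a ranking problem comes with $k$ items and $m$ independent pairwise comparisons between them. A classical way to turn comparison probabilities into a ranking is to form a stochastic matrix $C$ and sort the entries of $C\mathbf 1$. Sorting $C^2\mathbf 1$ also credits an item for the strength of the items it beats, and higher powers lead to the Perron vector [12]. To learn such a ranking, one predicts a score for each item and minimizes a convex loss. How large must $m$ be for this to work?

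Some aggregation is necessary. Duchi, Mackey and Jordan [8] and Calauzènes, Usunier and Gallinari [4] prove inconsistency results for convex ranking losses, and the former recover consistency by letting $m\to\infty$. Cheng and Duchi [6, Sec. 3.1] obtain a finite guarantee for $C\mathbf 1$: no convex surrogate is consistent with $m=1$, and a least-squares surrogate is consistent with $m=k$. They ask whether higher powers of $C$ require more labels [6, Sec. 6].

Existing lower bounds do not reach this question. Ramaswamy and Agarwal [16] and Finocchiaro, Frongillo and Waggoner [9] bound the dimension of convex surrogates with a single label, using the affine subspaces on which an expected subgradient vanishes. Closest to our approach, Casalaina-Martin et al. [5] observe that with $m$ labels, the level sets of an identifiable property are zero sets of polynomials of degree $m$. They deduce lower bounds on $m$ for smooth scalar properties. A ranking surrogate, however, need not estimate any prescribed property. It may be nonsmooth, and only the order of its minimizer's coordinates matters.

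We show that the label count must nonetheless grow, and we find its order in both $k$ and $r$. For the first two powers we find its exact value. The proofs start from a topological argument, which shows that any consistent convex loss has a nontrivial algebraic level set among the distributions at which items tie. We then bound the degree of the equations of such a set. This step adapts the residue (Cayley–Bacharach) method used to bound the gonality of algebraic varieties [2, 13], as well as the Mason–Stothers inequality [14].

## 2 Preliminaries

Fix $k\ge3$. A label $(i,j)\in\mathcal Y=\{(i,j):i\ne j\}$ records that item $i$ beats item $j$. Over the class of all measurable scoring functions, Fisher consistency is a pointwise property [6, Sec. 3.2]. We therefore drop the query from the notation and work with a distribution $p$ on $\mathcal Y$. Define
$$d_j=\sum_{i\neq j}p_{ij},\qquad C_{ij}=p_{ij}/d_j,\qquad C_{jj}=0,\qquad \mathcal S=\{s\in\mathbb R^k:\mathbf 1^Ts=0\}.$$
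The target scores, centered to lie in $\mathcal S$, are
$$g_r(p)=C^r\mathbf 1-\mathbf 1\quad(r\in\mathbb N),\qquad g_\infty(p)=k\pi-\mathbf 1,$$
where $\pi$ is the probability vector with $C\pi=\pi$. A vector $s$ is *correct* at $p$ if $s_i>s_j$ whenever $g_r(p)_i>g_r(p)_j$.

We call $p$ *admissible* if all $d_j>0$ and, when $r=\infty$, $C$ is irreducible. The positive result of [6] also needs $d_j>0$, since its aggregator otherwise discards every sample. Our lower bounds use only distributions of full support, so they hold under any convention for empty columns.

### 2.1 Surrogates with aggregated labels

We let the loss depend arbitrarily on the sample $z\in\mathcal Y^m$, which covers every aggregation rule. We also allow $a$ auxiliary outputs.

**Definition 1.** An *$(m,a)$-surrogate* is a function $\varphi:(\mathcal S\times\mathbb R^a)\times\mathcal Y^m\to\mathbb R_+$ that is convex in its first argument $u=(s,v)$. Its risk is
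$$R_\varphi(u\mid p)=\sum_{z\in\mathcal Y^m}p^z\varphi(u,z),\qquad p^z=\prod_{l=1}^mp_{z_l}.$$
It is *consistent* for $g_r$ if, for every admissible $p$,
$$\inf\{R_\varphi(u\mid p): s\text{ is incorrect at }p\}>\inf_uR_\varphi(u\mid p).$$
We write $m_a(k,r)$ for the least $m\geq1$ for which a consistent $(m,a)$-surrogate exists.

The case $a=0$ is the setting of [6], and we abbreviate $m(k,r)=m_0(k,r)$.

## 3 Label counts for surrogate consistency

### 3.1 First- and second-order comparisons

The results of [6] place the label count for $C\mathbf 1$ between $2$ and $k$. Their upper bound can be improved by exactly one label, and second-order comparisons need that label back.

**Theorem 1.** *For every $k\ge3$,*
$$m(k,1)=k-1\qquad\text{and}\qquad m(k,2)=k.$$
*Moreover, $m(k,r)\ge k-1$ for all $r\in\mathbb N\cup\{\infty\}$.*

Appendix A contains all of our upper bounds, and Appendix C proves the lower bounds in Theorem 1.

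### 3.2 Higher powers require more labels

Our main result gives the dependence on the power.

**Theorem 2.** *For every $k\ge3$ and $r\in\mathbb N$,*
$$\frac12\Big\lfloor\frac k6\Big\rfloor\Big\lfloor\frac r2\Big\rfloor\le m(k,r)\le k\Big\lceil\frac r2\Big\rceil .$$

Together with Theorem 1, this gives $kr/66\le m(k,r)\le kr$ for all $k\ge6$ and $r\ge1$. The upper bound comes from least squares on an unbiased estimate of $C^r\mathbf 1$. No other combination of aggregation rule and convex loss saves more than a constant factor.

The lower bound, which we prove in Appendix D, cannot come from the distributions at which all items tie, the ones used in [6]. For $p$ of full support, $C^r\mathbf 1=\mathbf 1$ if and only if $C\mathbf 1=\mathbf 1$, so that set does not depend on $r$. We use distributions at which the items form two tied groups.

### 3.3 The Perron vector

When $p$ has full support, $g_r(p)\to g_\infty(p)$. Theorem 2 might therefore suggest that no finite number of labels suffices for the Perron vector. In fact it costs no more than the second power.

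**Proposition 1.** *For every $k\ge3$, we have $k-1\le m(k,\infty)\le k$.*

The reason is that $\pi$ is proportional to a vector of cofactors of $I-C$, as in the Markov chain tree theorem [1], and a cofactor is affine in each column. Stopping the power method after many steps thus costs more labels than running it to convergence.

## 4 Consistency with auxiliary outputs

A model can output more numbers than it uses to rank. For example, dropping the normalization $\mathbf 1^Ts=0$ corresponds to $a=1$. The next theorem gives the exact number of auxiliary outputs that removes the growth in $r$.

**Theorem 3.** *Let $k\ge3$. There is $c_k>0$ such that for all $r\in\mathbb N$,*
$$m_a(k,r)\ge c_k\,r^{1/(2k-4)}\ \text{ if }a\le k-3,\qquad\qquad m_a(k,r)\le2k\ \text{ if }a\ge k-2.$$

See Appendix E for the lower bound. Taking $a=0$ shows that $m(k,r)\to\infty$ for every $k\ge3$, including the cases $k\le5$ in which the lower bound of Theorem 2 is vacuous.

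The threshold $k-2$ is the number of free coefficients in the characteristic polynomial of $C$. A model with room to predict this polynomial can rank by any power with $2k$ labels. With one output fewer, no fixed number of labels suffices for all powers.

## 5 Discussion and future work

**Sharper counts.** The two bounds in Theorem 2 differ asymptotically by a factor of 12. We have not determined $m(k,3)$ exactly, nor which value in Proposition 1 is the right one. For $k\le5$, and for $1\le a\le k-3$, we prove polynomial growth in $r$ but do not identify the exponent.

**Approximate consistency.** The lower bounds concern exact Fisher consistency. When $C$ mixes quickly and the Perron scores are well separated, $g_r$ and $g_\infty$ give the same ranking for large $r$. It would be useful to know the label count under such margin conditions.

**Statistical efficiency.** Our constructions, like that of [6], discard a sample unless the items lose prescribed numbers of comparisons. At the smallest $m$ this event is rare. The label count needed for a good comparison inequality remains open.

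## A Proofs of the upper bounds

The correct vectors at $p$ form an open set. It therefore suffices to construct a convex risk with a unique minimizer whose score component is correct.

### A.1 Unbiased estimates

We extend the aggregator of [6]. Take $m=kq$, and let $\mathcal E$ be the event that each item loses exactly $q$ comparisons. It has positive probability, and we set the loss to zero outside it.

On $\mathcal E$, define matrices $\hat C^{(1)},\dots,\hat C^{(q)}$ by letting column $j$ of $\hat C^{(l)}$ be $e_i$ if item $i$ won the $l$th comparison that $j$ lost. Given the sequence of losers, these $kq$ columns are independent, and $\mathbb E\hat C^{(l)}=C$. Hence every polynomial map $h(C)\in\mathcal S$ of degree at most $q$ in each column has an estimate $\hat h$ that is unbiased given $\mathcal E$. The loss $\|s-\hat h\|^2$ has risk $\mathbb P(\mathcal E)\|s-h(C)\|^2$ plus a constant.

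For finite $r$, take $h=g_r$. A product $C_{i_0i_1}\cdots C_{i_{r-1}i_r}$ vanishes unless consecutive indices differ, so $q=\lceil r/2\rceil$ suffices.

For $r=\infty$, irreducibility gives $\operatorname{adj}(I-C)=\kappa\pi\mathbf 1^T$ with $\kappa>0$. Let $h$ be the projection of $\operatorname{adj}(I-C)\mathbf 1$ onto $\mathcal S$. Then $h=\kappa g_\infty$, and $q=1$ suffices.

### A.2 The first power

Take $m=k-1$. If for some $i$ every item other than $i$ loses exactly once, use the loss $(s_i+1-W_i)^2$, where $W_i$ counts the wins of $i$. Otherwise use zero. Given this event, $W_i$ has mean $(C\mathbf 1)_i$. Up to a constant, the risk is a combination of the terms $(s_i-g_1(p)_i)^2$ with positive weights, so $g_1(p)$ is its unique minimizer.

### A.3 Auxiliary outputs

Since $C$ has trace zero and eigenvalue one,
$$\det(I-tC)=1+\sum_{l=2}^k\chi_lt^l,\qquad 1+\sum_{l=2}^k\chi_l=0.$$
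So $\chi(C)=(\chi_2,\dots,\chi_{k-1})\in\mathbb R^{k-2}$ determines the characteristic polynomial. It is affine in each column of $C$.

The matrix $C^r$ is the coefficient of $t^r$ in $\operatorname{adj}(I-tC)/\det(I-tC)$. Replace $\chi(C)$ by a variable $v$ in the denominator, apply the resulting coefficient to $\mathbf 1$, and project onto $\mathcal S$. This gives a polynomial map $h(v,C)$, affine in each column of $C$, with $h(\chi(C),C)=g_r$. Take $q=2$ in Section A.1, and on $\mathcal E$ set
$$\psi(s,v)=K\|v-\chi(\hat C^{(1)})\|^2+\big\langle s-h(v,\hat C^{(1)}),\,s-h(v,\hat C^{(2)})\big\rangle .$$
Its conditional mean is $K\|v-\chi(C)\|^2+\|s-h(v,C)\|^2$ plus a constant. The unique minimizer is $(g_r,\chi(C))$.

Let $B$ be a closed ball containing all these minimizers in its interior. The $ss$ block of $\nabla^2\psi$ is $2I$. Apart from the term $2KI$ in the $vv$ block, the other blocks are bounded on $B$ independently of $K$. For large $K$, then, $\psi$ is convex on $B$ for every sample. The function
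$$u\mapsto\max_{u'\in B}\{\psi(u')+\langle\nabla\psi(u'),u-u'\rangle\}+\operatorname{dist}(u,B)^2$$
is convex, is bounded below, and equals $\psi$ on $B$. After adding a constant, it defines a $(2k,k-2)$-surrogate. Its risk is convex and has a strict local minimum at $(g_r,\chi(C))$, which is therefore the unique minimizer. Any further auxiliary outputs can be ignored. ∎

## B Level sets of consistent surrogates

### B.1 Notation and reductions

Let $\mathcal C$ be the affine space of real matrices with zero diagonal and unit column sums. For $C\in\mathcal C$, put $b=C\mathbf 1-\mathbf 1\in\mathcal S$. Let $\mathcal T=\{C\in\mathcal C:b=0\}$, and let $\mathcal T_+$ consist of its elements with positive off-diagonal entries. The uniform matrix $\bar C=(\mathbf 1\mathbf 1^T-I)/(k-1)$ lies in $\mathcal T_+$ and acts on $\mathcal S$ as the scalar $-1/(k-1)$.

For $i\ne j$ and $f\in\mathcal S$, fix $l\notin\{i,j\}$. Let $E_{ij}(f)$ be the matrix whose column $i$ is $f_j(e_j-e_l)$, whose column $j$ is $f-f_j(e_j-e_l)$, and whose other columns vanish. It is linear in $f$, has zero diagonal and zero column sums, and its columns add up to $f$.

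The space $\mathcal S$ is invariant under $C$, and
$$g_r=Q_r(C|_{\mathcal S})\,b,\qquad Q_r(\lambda)=1+\lambda+\dots+\lambda^{r-1},\qquad Q_\infty(\lambda)=(1-\lambda)^{-1}.\tag{1}$$
Call $p$ *regular* if it has full support and $g_r$ is a submersion into $\mathcal S$ at $p$. This is an open condition, and it holds whenever $C\in\mathcal T_+$. Indeed, such a $C$ is primitive, so its eigenvalues on $\mathcal S$ have modulus less than one and $Q_r(C|_{\mathcal S})$ is invertible. The derivative of $g_r$ in the direction $E_{12}(f)$ is $Q_r(C|_{\mathcal S})f$.

**Lemma B.1.** *If a consistent $(m,a)$-surrogate exists, then one exists for which $\sum_z\varphi(\cdot,z)$ is coercive.*

*Proof.* If the sum is not coercive, it is bounded on a ray with some direction $(s_0,v_0)\ne0$. Each $\varphi(\cdot,z)$ is then bounded on that ray, and hence nonincreasing in that direction from every point [17, Thm. 8.6].

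Suppose that $s_0\neq0$, say $s_{0,i}>s_{0,j}$. By regularity at $\bar C$, some $p$ of full support has $g_r(p)_j>g_r(p)_i$. Moving far in the direction $(s_0,v_0)$ makes any point incorrect without increasing its risk. This contradicts consistency, so $s_0=0$.

Now replace $\varphi(u,z)$ by $\lim_{t\to\infty}\varphi(u+t(0,v_0),z)$. This leaves $\inf_vR_\varphi((s,v)\mid p)$ unchanged for all $s$ and $p$, and it removes one auxiliary dimension. Repeat until the sum is coercive, then restore the removed coordinates by adding their squared norm to the loss. ∎

We assume coercivity from now on.

### B.2 The level set lemma

A *gradient map at $u$* is a map
$$G(p)=\sum_zp^zy_z,\qquad\text{with fixed } y_z\in\partial\varphi(u,z).$$
Its components are homogeneous polynomials of degree $m$, and $G(p)\in\partial R_\varphi(u\mid p)$. A *centered indicator* is a vector $\mathbf 1_I-(|I|/k)\mathbf 1$ with $\emptyset\ne I\subsetneq[k]$.

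**Lemma B.2.** *Let $\varphi$ be a consistent $(m,a)$-surrogate and $w$ a centered indicator. Let $\gamma$ be a continuous map from a neighborhood of $0\in\mathbb R^{a+2}$ into the regular distributions, with $g_r(\gamma(\beta))\in\mathbb R_{>0}w$ for all $\beta$. Then there are a point $u=(\sigma w,v)$ with $\sigma>0$ and a gradient map $G$ at $u$ such that*

*(i) $G\circ\gamma$ vanishes on an infinite compact set;*

*(ii) every $p$ of full support with $G(p)=0$ satisfies $g_r(p)\in\mathbb R_{\ge0}w$.*

*Proof.* Choose $k-2$ functionals $D_l(s)=s_{i_l}-s_{j_l}$ whose common kernel in $\mathcal S$ is $\mathbb Rw$. After rescaling $\beta$, the submersion property extends $\gamma$ to a continuous family $p(\theta)$ of full support, indexed by
$$\theta=(\alpha,\beta)\in[-1,1]^{k-2}\times[-1,1]^{a+2},$$
such that $p(0,\beta)=\gamma(\beta)$ and $D_l(g_r(p(\theta)))=\epsilon\alpha_l$ for some $\epsilon>0$.

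**Part 1: smoothing.** For $0<\delta\le1$, let $\varphi^\delta(u,z)=\mathbb E\varphi(u+\delta U,z)+\delta\|u\|^2$, where $U$ has a smooth symmetric density supported in the unit ball. This loss is smooth and strongly convex. It dominates $\varphi$ and converges to $\varphi$ locally uniformly as $\delta\to0$.

Its risk at $p(\theta)$ has a unique minimizer $u_\delta(\theta)=(s_\delta(\theta),v_\delta(\theta))$, which is continuous in $\theta$. Coercivity bounds these minimizers uniformly. If $\delta\to0$ and $\theta_\delta\to\theta$, every limit point of $u_\delta(\theta_\delta)$ minimizes $R_\varphi(\cdot\mid p(\theta))$ and so has a correct score component. By compactness, for all small $\delta$,
$$\alpha_l\,D_l(s_\delta(\theta))>0\quad\text{whenever }\alpha_l=\pm1.\tag{2}$$

**Part 2: a large connected level set.** This step is a version of Lebesgue's covering theorem [11]. Fix a small $\delta$ and let $X=\{\theta:s_\delta(\theta)\in\mathbb Rw\}$. Then $u_\delta$ maps $X$ into $\mathbb Rw\times\mathbb R^a\cong\mathbb R^{a+1}$.

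For $\eta>0$ and $1\le j\le a+2$, let $U_j\subset\mathbb R^{a+1}$ consist of the points all of whose coordinates lie at distance at least $\eta/(2a+4)$ from $\eta(\mathbb Z+j/(a+2))$. Each coordinate violates this condition for at most one $j$, so the sets $U_j$ cover $\mathbb R^{a+1}$. The components of $U_j$ are closed cubes of side less than $\eta$. Put $X_j=X\cap u_\delta^{-1}(U_j)$.

We claim that for some $j$, a component of $X_j$ meets both faces $\{\beta_j=\pm1\}$. Otherwise, each $X_j$ splits into two disjoint compact sets, one missing each face [15, Thm. 5.2]. Urysohn's lemma then gives continuous functions $F_j$ on the cube with $F_j=\pm1$ on $\{\beta_j=\pm1\}$ and $|F_j|=1$ on $X_j$. By (2) and the Poincaré–Miranda theorem, the functions $D_l\circ s_\delta$ and $F_j$ have a common zero. This point lies in $X$ but in no $X_j$, which is impossible.

The map $u_\delta$ sends such a component into a single cube of side less than $\eta$. Let $\eta\to0$ and take a subsequential Hausdorff limit. We obtain a connected compact set $K_\delta\subset X$ that meets two opposite $\beta$-faces and on which $u_\delta$ has a constant value $u^\delta$.

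**Part 3: removing the smoothing.** On $K_\delta$ we have $\sum_zp(\theta)^z\nabla\varphi^\delta(u^\delta,z)=0$. Along a sequence $\delta\to0$, the sets $K_\delta$ converge to a connected compact set $K$ meeting two opposite $\beta$-faces, and $u^\delta\to u=(\sigma w,v)$. We may also assume that the gradients converge to subgradients $y_z\in\partial\varphi(u,z)$ [17, Thm. 24.5].

The resulting gradient map vanishes at $p(\theta)$ for all $\theta\in K$. Hence $u$ minimizes the risk there, and $\sigma w$ is correct. This forces $\alpha=0$ on $K$ and $\sigma>0$, which proves (i).

At any zero $p$ of $G$ with full support, $\sigma w$ is correct for the same reason. So $g_r(p)_i>g_r(p)_j$ implies $w_i>w_j$, which proves (ii). ∎

## C Proof of the lower bounds in Theorem 1

Let $\varphi$ be a consistent $(m,0)$-surrogate and $G$ a gradient map at $s=0$. Put $w_i=e_i-\mathbf 1/k$ and $H_i(p)=-\langle G(p),w_i\rangle$.

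Suppose that $p$ is regular and $g_r(p)=\tau w_i$ with $\tau\ne0$. Lemma B.2, applied with constant $\gamma$ and $w=\pm w_i$, gives a minimizer $\sigma w_i$ with $\sigma\tau>0$. The zero vector is incorrect, so
$$\langle G(p),\sigma w_i\rangle\le R_\varphi(\sigma w_i\mid p)-R_\varphi(0\mid p)<0.$$
That is,
$$\tau H_i(p)>0.\tag{3}$$
Through every $C^\star\in\mathcal T_+$ passes a smooth curve $C_\tau$ with $g_r=\tau w_i$. By (3), $H_i$ is a nonzero polynomial, and it vanishes whenever $C\in\mathcal T_+$, whatever the column masses $d_j$.

**Part 1: at least $k-1$ labels.** Substitute $p_{lj}=d_jC_{lj}$ and write
$$H_i=\sum_{n_1+\dots+n_k=m}d_1^{n_1}\cdots d_k^{n_k}\,H_{i,n}(C).$$
Here $H_{i,n}$ is a polynomial on $\mathcal C$ of degree at most $n_j$ in column $j$. It vanishes on $\mathcal T_+$, and hence on $\mathcal T$.

If $n_j=n_l=0$ for some $j\ne l$, then $H_{i,n}(C)=H_{i,n}(C-E_{jl}(b))=0$ for all $C\in\mathcal C$. When $m\le k-2$, this applies to every $n$ and gives $H_i=0$. Thus $m\ge k-1$.

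**Part 2: the second power.** Suppose that $r=2$ and $m=k-1$. Each remaining $n$ has one entry $n_j=0$ and all other entries equal to one.

If $b_j=0$, subtracting $b$ from column $j$ moves $C$ into $\mathcal T$. So $H_{i,n}$ vanishes on $\{b_j=0\}$ and is divisible by $b_j$. Since $b_j$ has degree one in every column other than $j$, the quotient is constant. Therefore
$$H_i=\sum_jL_{ij}\,b_j\prod_{l\ne j}d_l$$
for a real matrix $L$.

On the curve $C_\tau$, equation (1) gives $b=\tau(I+C_\tau)^{-1}w_i$. Divide (3) by $\tau^2$, let $\tau\to0$, and then let $d_j\to0$. We obtain
$$L_{ij}\,[(I+C^\star)^{-1}w_i]_j\ge0\qquad\text{for all }C^\star\in\mathcal T_+.\tag{4}$$

Fix $j\ne i$. The bracket in (4) is negative for $C^\star=\bar C$. Next take $C^\star=(1-\epsilon)P+\epsilon\bar C$, where $P$ is the matrix of a $k$-cycle with $P^2e_i=e_j$. On $\mathcal S$, the matrix $I+C^\star$ is a positive multiple of $I+\alpha P$, where $\alpha\uparrow1$ as $\epsilon\downarrow0$. Its inverse is a positive multiple of $\sum_{l=0}^{k-1}(-\alpha)^lP^l$. The bracket thus has the sign of
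$$\alpha^2-\frac1k\sum_{l=0}^{k-1}(-\alpha)^l,$$
which is positive for $\alpha$ near one.

Hence $L_{ij}=0$ for $j\ne i$. As $\sum_iw_i=0$, we have $\sum_iH_i=0$, so the diagonal of $L$ vanishes too. This contradicts (3). ∎

## D Proof of the lower bound in Theorem 2

Put $n=\lfloor k/6\rfloor$ and $q=\lfloor r/2\rfloor$. We may assume that both are positive. Given a consistent $(m,0)$-surrogate, we show that $2m\ge nq$. We use the following standard interpolation fact.

**Lemma D.1.** *Let $H_1,H_2\in\mathbb C[t_1,t_2]$ be nonzero and coprime, of degree at most $m$ in each variable. Then polynomials of degree at most $2m-1$ in each variable take arbitrary prescribed values on the common zeros of $H_1$ and $H_2$.*

*Proof.* Let $\mathbf n_1,\mathbf n_2$ be the exact bidegrees, and put $\mathbf n=(2m-1,2m-1)$. The two polynomials cut out a finite subscheme $Z\subset\mathbb P^1\times\mathbb P^1$, with Koszul resolution
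$$0\to\mathcal O(\mathbf n-\mathbf n_1-\mathbf n_2)\to\mathcal O(\mathbf n-\mathbf n_1)\oplus\mathcal O(\mathbf n-\mathbf n_2)\to\mathcal I_Z(\mathbf n)\to0.$$
Each line bundle here has both degrees at least $-1$, so its higher cohomology vanishes. Hence $H^1(\mathcal I_Z(\mathbf n))=0$, and sections of $\mathcal O(\mathbf n)$ restrict surjectively to $Z$. ∎

**Part 1: a three-parameter family.** Partition $[k]$ into groups $I_1,I_2,I_3$, each of size at least $2n$. Let $f_1,f_2$ be the centered indicators of $I_1,I_2$, so that $w=f_1+f_2$ is also a centered indicator. The vectors $\mathbf 1,f_1,f_2$ form a basis of the space $\mathcal F$ of vectors that are constant on each group.

Choose disjoint blocks $J_1,\dots,J_n$, each containing two items from each group. For a linear map $L:\mathcal F\to\mathcal S$, define
$$E_l(L)=\sum_{h=1}^3E_{i_hj_h}(L\mathbf 1_{I_h}),\qquad\text{where }\{i_h,j_h\}=J_l\cap I_h.$$
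This matrix is supported on the columns in $J_l$ and agrees with $L$ on $\mathcal F$.

For $i=1,2$, let $L_i$ fix $f_i$ and annihilate the other two basis vectors. Let $L_0$ annihilate $f_1,f_2$ and send $\mathbf 1$ to $cf_1+f_2$. With constants $\eta$ and $c$ chosen below, set
$$C(t_1,t_2,\rho)=\bar C+\eta\sum_{l=1}^n\sum_{i=1}^2\frac{t_i}{l-t_i}E_l(L_i)+\rho E_1(L_0).$$
Give column $j$ mass proportional to $(l-t_1)(l-t_2)$ if $j\in J_l$, and to $1$ otherwise. For $(t,\rho)$ near zero this defines a distribution $p(t,\rho)$. Up to a common normalizing factor, its entries are polynomials in $(t,\rho)$ of degree at most one in each of $t_1,t_2$.

Define the rational functions
$$\lambda(t)=-\frac1{k-1}+\eta\sum_{l=1}^n\frac t{l-t},\qquad A=Q_r\circ\lambda .$$
Then $Cf_i=\lambda(t_i)f_i$ and $b=\rho(cf_1+f_2)$, so (1) gives
$$g_r(p(t,\rho))=\rho\,\big(cA(t_1)f_1+A(t_2)f_2\big).\tag{5}$$
The poles of $A$ on $\mathbb P^1$ are $1,\dots,n$, each of order exactly $r-1\ge1$. Also $A(0)>0$.

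Choose $\eta>0$ so that no critical value of $\lambda:\mathbb P^1\to\mathbb P^1$ is a root of $Q_r$. This excludes only finitely many $\eta$, and it makes all zeros of $A$ simple. Choose $\epsilon>0$ so that $p(t,\rho)$ is regular and $A(t_i)>0$ whenever $|t_1|,|t_2|,|\rho|,|c-1|<\epsilon$.

Finally, choose a real point $t^\star$ close to zero with $A'(t_2^\star)\ne0$, and put $c=A(t_2^\star)/A(t_1^\star)$. Since $A$ is nonconstant, we can arrange that $|c-1|<\epsilon$ and that $c$ is not a ratio of two finite critical values of $A$.

**Part 2: a curve in a level set.** Near $t^\star$, the real solutions of
$$cA(t_1)=A(t_2)\tag{6}$$
form a smooth graph $t_2=\phi(t_1)$. Apply Lemma B.2 to $(t_1,\rho)\mapsto p(t_1,\phi(t_1),\rho)$ on a small neighborhood of $(t_1^\star,\epsilon/2)$.

Evaluating the gradient map at the unnormalized entries of $p$ gives a real polynomial map $G(t,\rho)$ of degree at most $m$ in each of $t_1,t_2$. It has an infinite set $Z_0$ of real zeros on the graph, all with $\rho>0$. By (5) and Lemma B.2(ii), every zero in $(-\epsilon,\epsilon)^3$ has $\rho\ge0$, and those with $\rho>0$ satisfy (6). In particular,
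$$G(t,\cdot)\not\equiv0\qquad\text{for every }t\in(-\epsilon,\epsilon)^2.\tag{7}$$

Consider the complex algebraic set defined by $G=0$ and by (6) with denominators cleared. Some irreducible component $\Gamma$ contains infinitely many points of $Z_0$. If $\Gamma$ were a surface, it would be a component of the cylinder (6), hence a union of lines $\{t\}\times\mathbb C$. This contradicts (7), so $\Gamma$ is a curve. By (7) again, $t$ is nonconstant on $\Gamma$. Equation (6) then makes both $t_1$ and $t_2$ nonconstant.

**Part 3: two coprime equations.** Consider the nonzero real polynomials in $(t,\rho)$ that vanish on $\Gamma$ and have degree at most $m$ in each of $t_1,t_2$. Choose one, $H$, of least total degree. It is irreducible over $\mathbb R$. By minimality, a nonzero partial derivative of $H$ has only finitely many zeros on $\Gamma$. So $\nabla H\neq0$ at some point of $Z_0\cap\Gamma$, and near this point the real zeros of $H$ form a smooth surface.

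If $H$ divided every component of $G$, this surface would lie in the surface $\{t_2=\phi(t_1)\}$ and would be open in it. It would then contain a segment with $t$ constant, contradicting (7). Hence some component $H'$ of $G$ is coprime to $H$, over $\mathbb R$ and therefore over $\mathbb C$.

We next choose a nonconstant function $\xi$ on $\Gamma$ with the following property.

> $(\ast)$ For all but finitely many $\xi_0$, the points of $\Gamma\cap\{\xi=\xi_0\}$ have distinct values of $t$, and these values are common zeros of two polynomials as in Lemma D.1.

If $\rho$ is nonconstant on $\Gamma$, take $\xi=\rho$. The set $\{H=H'=0\}$ has dimension one, so $H(\cdot,\xi_0)$ and $H'(\cdot,\xi_0)$ are nonzero and coprime for all but finitely many $\xi_0$.

If $\rho\equiv\rho_0$ on $\Gamma$, take $\xi=t_1$. At least one of $H(\cdot,\rho_0)$ and $H'(\cdot,\rho_0)$ is nonzero, and it is coprime to $t_1-\xi_0$ for all but finitely many $\xi_0$.

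In both cases $\rho$ is constant on each fiber of $\xi$, so the values of $t$ on the fiber are distinct.

**Part 4: holomorphic differentials.** Let $\tilde\Gamma$ be the compact Riemann surface of $\Gamma$, and let $\Pi(t)=\prod_{l=1}^n(l-t)$. We claim that if a polynomial $P$ has degree at most $nq-2$ in each variable, then
$$\omega_P=\frac{P(t_1,t_2)}{\Pi(t_1)^q\,\Pi(t_2)^q}\cdot\frac{dt_1}{A'(t_2)}$$
is holomorphic on $\tilde\Gamma$.

Let $U=\mathbb P^1\setminus\{1,\dots,n\}$. The degree bound makes the two-form
$$\Omega=\frac{P\,dt_1\wedge dt_2}{\Pi(t_1)^q\,\Pi(t_2)^q}$$
holomorphic on $U\times U$, including at infinity. The function $F=cA(t_1)-A(t_2)$ is also holomorphic there. If $F$ and $dF$ vanished at the same point, then $A(t_1)$ and $A(t_2)$ would be critical values of $A$. They would be nonzero by the choice of $\eta$, with ratio $c$, which we excluded.

Thus $dF\ne0$ along $\{F=0\}$, and the Poincaré residue of $\Omega/F$ is a holomorphic one-form on this curve [10, Ch. 1]. Its pullback is $\pm\omega_P$. This proves the claim at all points of $\tilde\Gamma$ with $t\in U\times U$.

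At any other point, (6) shows that both $t_1$ and $t_2$ take values $l_1,l_2\in\{1,\dots,n\}$. All poles of $A$ have the same order, so $t_1-l_1$ and $t_2-l_2$ vanish to the same order $\mu\ge1$. The poles of $A'$ have order $r$. Hence $\omega_P$ has order at least
$$(\mu-1)+r\mu-2q\mu\ge0,$$
which proves the claim.

**Part 5: the residue theorem.** Suppose that $nq\ge2m+1$, so that $2m-1\le nq-2$. Choose $\xi_0$ outside a finite set, so that $(\ast)$ holds and the fiber $\xi^{-1}(\xi_0)\subset\tilde\Gamma$ consists of smooth affine points of $\Gamma$ at which $d\xi$ and $\omega_1$ are nonzero. This fiber is nonempty.

By Lemma D.1, some $P$ of degree at most $2m-1$ in each variable vanishes at all points of the fiber except exactly one. By Part 4, the form $\omega_P/(\xi-\xi_0)$ then has exactly one pole on $\tilde\Gamma$, and that pole is simple. But the residues of a meromorphic form on a compact Riemann surface sum to zero. This contradiction gives $2m\ge nq$. ∎

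## E Proof of the lower bound in Theorem 3

We first extract a curve of controlled degree from a real zero set. The argument is the critical point method of real algebraic geometry [3].

**Lemma E.1.** *Let $F\ge0$ be a polynomial of degree at most $2m$ on $\mathbb R^N$, where $N\ge2$, and let $x^\star$ be a non-isolated zero. Then some irreducible complex curve of degree at most $(2m+1)^{N-1}$ contains a sequence of distinct real zeros of $F$ converging to $x^\star$.*

*Proof.* Take $x^\star=0$. After permuting coordinates, there are zeros $x^{(l)}\to0$ with distinct first coordinates. Put $F_\epsilon=F+\epsilon\sum_{i\ge2}x_i^{2m+2}$.

The equations $\partial_iF_\epsilon=0$ for $i\ge2$ have leading forms proportional to $x_i^{2m+1}$, so they have only one solution at infinity. They therefore define a projective curve $\Gamma_\epsilon$ of degree at most $(2m+1)^{N-1}$. By compactness of the Chow variety, these curves converge along a sequence $\epsilon\to0$ to a curve $\Gamma_0$ of at most that degree.

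For each $l$, a minimizer of $F_\epsilon$ on the real hyperplane $\{x_1=x^{(l)}_1\}$ lies on $\Gamma_\epsilon$ and has value at most $F_\epsilon(x^{(l)})$. As $\epsilon\to0$, these minimizers accumulate at a zero of $F$ on $\Gamma_0$. This zero has first coordinate $x_1^{(l)}$, and its $\ell_{2m+2}$ norm is at most that of $x^{(l)}$. Some irreducible component of $\Gamma_0$ contains infinitely many of these zeros. ∎

Let $\varphi$ be a consistent $(m,a)$-surrogate with $a\le k-3$. By adding unused outputs and applying Lemma B.1, we may assume that $a=k-3$.

**Part 1: spectral coordinates.** The circulant matrices in $\mathcal T$ form an affine space of dimension $k-2$. Their eigenvalues $\lambda_1,\dots,\lambda_{k-1}$ on $\mathcal S$ are affine functions of the matrix, and together they determine it.

For $i\ne j$, the polynomial $\lambda_i^r-\lambda_j^r$ is not identically zero. Otherwise $\lambda_i/\lambda_j$ would be constant, yet this ratio equals one at $\bar C$ and differs from one at the cyclic shift. Fix a circulant $C^\star\in\mathcal T_+$ at which the numbers $\lambda_j^r$ are distinct.

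We work in the affine space
$$\mathcal A=\{C'+E_{12}(b):C'\in\mathcal T\text{ circulant},\ b\in\mathcal S\},$$
which has dimension $2k-3$, and we take $p=C/k$. Let $\chi$ be as in Section A.3. At $C^\star$, the kernel of $dg_r$ consists of the circulant directions. The derivative $d\chi$ is injective on them because the eigenvalues are simple. Thus $(\chi,g_r)$ are analytic coordinates on a neighborhood $O\subset\mathcal A$ of $C^\star$. We take $O$ to be a product of two balls in these coordinates, centered at $(\chi(C^\star),0)$.

Let $w=e_1-\mathbf 1/k$, and let $\Pi_j=\prod_{l\ne j}(C-\lambda_lI)/(\lambda_j-\lambda_l)$ be the spectral projections on $\mathcal S$. At $C^\star$ the eigenvectors are the Fourier vectors, so $w^T\Pi_jw=1/k$. Shrink $O$ so that throughout it, $p$ is regular and
$$|\lambda_j|<1,\qquad w^T\Pi_jw\ne0,\qquad\lambda_i^r\ne\lambda_j^r\quad(i\ne j).\tag{8}$$

**Part 2: a level set along which the spectrum moves.** The points of $O$ with $g_r=\tau w$ and $\tau>0$ are parametrized by $(\chi,\tau)$, that is, by $k-1=a+2$ numbers. Lemma B.2 gives a polynomial map $G$ on $\mathcal A$, of degree at most $m$, that has a non-isolated zero $C^\dagger$ among these points. Every zero of $G$ in $O$ satisfies $g_r\in\mathbb R_{\ge0}w$.

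Apply Lemma E.1 to $\|G\|^2$. We obtain an irreducible curve $\Gamma$, of degree at most $(2m+1)^{2k-4}$, that contains distinct real zeros converging to $C^\dagger$. Hence $g_r=\tau w$ on all of $\Gamma$, for a function $\tau\not\equiv0$.

Suppose that $\chi$ is constant on $\Gamma$. Then these zeros accumulate on the analytic arc $\{\chi=\chi(C^\dagger),\ g_r\in\mathbb Rw\}\cap O$. So $G$ vanishes on the whole arc, including the part with $\tau<0$, which is impossible. Therefore some eigenvalue, say $\lambda_1$, is nonconstant on $\Gamma$.

**Part 3: comparing degrees.** Work in the splitting field of the characteristic polynomial of $C|_{\mathcal S}$ over $\mathbb C(\Gamma)$. The degree of a function is its number of poles, counted with multiplicity. The poles of the entries of $C$, and hence those of its eigenvalues, are bounded by one divisor of degree at most $(k-1)!\deg\Gamma$.

Applying $w^T\Pi_j$ to $Q_r(C)b=\tau w$ gives
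$$1-\lambda_j^r=\tau\mu_j,\qquad\mu_j=(1-\lambda_j)\frac{w^T\Pi_jw}{w^T\Pi_jb}.$$
By (8) at $C^\dagger$, the functions $\mu_j$ are well defined and nonzero, and $\nu=\mu_2/\mu_1$ is not identically one.

The function $\nu$ is a rational expression in the entries and eigenvalues of $C$, and this expression does not involve $r$. So $\lambda_1,\lambda_2,\nu$ all have degree at most
$$B=\kappa_k(2m+1)^{2k-4},$$
where $\kappa_k$ depends only on $k$. Also $\nu=(1-\lambda_2^r)/(1-\lambda_1^r)$, which rearranges to
$$f:=\frac{\nu\lambda_1^r}{\nu-1}=1+\frac{\lambda_2^r}{\nu-1}.\tag{9}$$

Pass to the subfield $\mathbb C(\lambda_1,\lambda_2)$. It contains $\nu$, and degrees do not increase. Its genus $\mathfrak g$ is zero if $\lambda_2$ is constant. Otherwise $\mathfrak g\le(\deg\lambda_1-1)(\deg\lambda_2-1)$ by Riemann's inequality [18, Cor. 3.11.4]. In either case, $\mathfrak g\le B\deg\lambda_1$.

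If $f$ is nonconstant, the Riemann–Hurwitz formula gives the Mason–Stothers inequality [14],
$$\deg f\le2\mathfrak g-2+\#f^{-1}(\{0,1,\infty\}).$$
By (9), each point counted here is a zero or pole of $\lambda_1$ or $\lambda_2$, or a point where $\nu\in\{0,1,\infty\}$. There are at most $7B$ such points. So $\deg f\le2\mathfrak g+7B$, which also holds if $f$ is constant.

Since $\lambda_1^r=f\cdot(\nu-1)/\nu$, we conclude that
$$r\deg\lambda_1\le\deg f+B\le2B\deg\lambda_1+8B.$$
As $\deg\lambda_1\ge1$, this gives $r\le10B\le10\kappa_k(3m)^{2k-4}$. ∎
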